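\documentclass[conference,10pt,twocolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\coh}{\hat{\mu}}
\newcommand{\wmin}{\omega_{\min}}
\newcommand{\wmax}{\omega_{\max}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Coherence-Based Guarantee for Sparse Signal Separation}
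\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recovery guarantee of
Aubel, Studer, Pope, and B\"olcskei, ISIT, 2012, for the $\ell_1$-norm
based separation of two approximately sparse signals from noisy
measurements. The proof correlates the residual with one dictionary
column and then uses the concavity of a scalar function. Both
thresholds in the original theorem follow from the same inequality,
and one of them is improved. As an aside, this inequality also yields
stable separation under the condition that Kuppinger, Durisi, and
B\"olcskei obtained for exactly sparse signals without noise.
\end{abstract}

\section{Introduction}

Two unknown signals $\bx_1\in\C^{p_1}$ and $\bx_2\in\C^{p_2}$ are to be
estimated from $\by=\bA_1\bx_1+\bA_2\bx_2+\be$, where the matrices
$\bA_\ell\in\C^{m\times p_\ell}$ are given and
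$\|\be\|_2\le\varepsilon$. If each $\bx_\ell$ becomes approximately
sparse under a given transform $\bPsi_\ell\in\C^{n_\ell\times p_\ell}$,
a natural estimate is a solution of
\[
(\mathrm{P})\ \left\{\begin{array}{ll}
\underset{\tx_1,\tx_2}{\text{minimize}} &
 \|\bPsi_1\tx_1\|_1+\|\bPsi_2\tx_2\|_1\\
\text{subject to} & \|\by-\bA_1\tx_1-\bA_2\tx_2\|_2\le\varepsilon .
\end{array}\right.
\]
This program was introduced in~\cite{ASPB} and covers two standard
models:
\begin{itemize}
\item The ``synthesis'' model~\cite{SB} has $\bPsi_\ell=\mathbf{I}$ and
$\bA_\ell=\bA\mathbf{D}_\ell$, with dictionaries $\mathbf{D}_\ell$ and
a measurement matrix $\bA$.
\item The ``analysis'' model~\cite{CENR} has $\bA_1=\bA_2=\bA$ and
redundant transforms $\bPsi_\ell$.
\end{itemize}

The main theorem of~\cite{ASPB} extends~\cite[Th.~4]{SB} from the
synthesis model to $(\mathrm{P})$. It guarantees stable recovery when
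the total sparsity is below the larger of two coherence-based
thresholds. Its proof builds on~\cite{SB,CWX}. It splits the error
into its largest entries and a tail, estimates both parts in
$\ell_2$-norm, and applies Ger\v{s}gorin's theorem. This is done once
for each threshold, and one of the two rounds ends in a two-case
minimization over the ways of dividing the sparsity between the
signals. We are not aware of a later simplification.

\subsubsection*{Contributions}
We prove the full theorem without any of these steps. The idea is to
measure the error in $\ell_1$-norm. Then the two components can be
bounded separately, by one linear inequality, and the two thresholds
correspond to the endpoints of the range of a free parameter. The
whole proof is Appendix~\ref{app:main}. Two complements, which that
proof does not use, refine the constants and relax the sparsity
condition.

\subsubsection*{Notation}
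We follow~\cite{ASPB}. For a matrix $\bM$, we write $[\bM]_j$ for
column $j$, $\bM^H$ for the adjoint, $\bM^\dagger$ for the
pseudo-inverse, and $\sigma_{\min}(\bM)$ for the least singular value.
The least and greatest $\ell_2$-norms among the columns of $\bM$ and
$\bN$ are $\wmin(\bM,\bN)$ and $\wmax(\bM,\bN)$, and similarly for one
matrix. For a vector $\bu$ with entries $[\bu]_i$, the vector
$\bu_\cS$ agrees with $\bu$ on $\cS$ and vanishes elsewhere. The set
$\supp_k(\bu)$ indexes $k$ entries of largest modulus (all entries, if
there are fewer than $k$), and
$\sigma_k(\bu)=\|\bu-\bu_{\supp_k(\bu)}\|_1$. A positive number divided
by zero is read as $+\infty$.

\section{Recovery Guarantees}

As in~\cite{ASPB}, dictionaries have nonzero columns of arbitrary norm.

\begin{defn}[Coherence and mutual coherence]\label{def:coh}
We set
\begin{align*}
\coh(\bM)&=\max_{i\ne j}\frac{|[\bM]_i^H[\bM]_j|}{\wmin^2(\bM)},\\
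\coh_m(\bM,\bN)&=\max_{i,j}\frac{|[\bM]_i^H[\bN]_j|}{\wmin^2(\bM,\bN)},
\end{align*}
where an empty maximum is zero.
\end{defn}

The transforms $\bPsi_\ell$ have full rank in the sense used
in~\cite{ASPB}, that is, $\bPsi_\ell^\dagger\bPsi_\ell=\mathbf{I}$. The
relevant dictionaries are $\bB_\ell=\bA_\ell\bPsi_\ell^\dagger$. Put
$\coh_\ell=\coh(\bB_\ell)$ and $\coh_m=\coh_m(\bB_1,\bB_2)$, and number
the signals so that $\coh_1\le\coh_2$. We abbreviate
\begin{gather*}
\mu=\max\{\coh_1,\coh_2,\coh_m\},\qquad \omega=\wmin(\bB_1,\bB_2),\\
\gamma=\min\{\sigma_{\min}(\bPsi_1),\sigma_{\min}(\bPsi_2)\}>0 .
\end{gather*}

\begin{thm}[{\cite[Th.~1]{ASPB}}]\label{thm:main}
Suppose that the sum $k=k_1+k_2$ of the integers $k_1,k_2\ge0$ obeys
\begin{equation}\label{eq:threshold}
k<\max\left\{\frac{2(1+\coh_2)}{\coh_2+2\mu+\sqrt{\coh_2^2+\coh_m^2}},\
\frac{1+\mu}{2\mu}\right\}.
\end{equation}
Then there are $C_0,C_1\ge0$ such that, for all $\bx_1,\bx_2$ and all
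$\be$ with $\|\be\|_2\le\varepsilon$, every solution
$(\bx_1^*,\bx_2^*)$ of $(\mathrm{P})$ satisfies
\begin{equation}\label{eq:error}
\|\bx^*-\bx\|_2\le C_0\,\varepsilon
+C_1\big(\sigma_{k_1}(\bPsi_1\bx_1)+\sigma_{k_2}(\bPsi_2\bx_2)\big).
\end{equation}
Here $\bx=[\bx_1^T\ \bx_2^T]^T$, and $\bx^*$ is stacked in the same way.
\end{thm}

Our proof needs only that
\begin{equation}\label{eq:nu}
k(\nu+3\mu)<2(1+\nu)\quad\text{for some }\nu\in[\coh_2,\mu].
\end{equation}
The choice $\nu=\mu$ gives the second threshold
in~\eqref{eq:threshold}. The choice $\nu=\coh_2$ gives the first with
the square root replaced by $\mu$, a strict improvement whenever
$\coh_2$ and $\coh_m$ are both nonzero. The guarantee for a single
signal is a special case of the argument.

\begin{cor}[{\cite[Cor.~2]{ASPB}}]\label{cor:single}
Let $\bPsi^\dagger\bPsi=\mathbf{I}$, and let the integer $k\ge0$ obey
$k<\frac12\big(1+1/\coh(\bA\bPsi^\dagger)\big)$. If
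$\|\by-\bA\bx\|_2\le\varepsilon$ and $\bx^*$ minimizes
$\|\bPsi\tx\|_1$ subject to $\|\by-\bA\tx\|_2\le\varepsilon$, then
$\|\bx^*-\bx\|_2\le C_0\,\varepsilon+C_1\sigma_k(\bPsi\bx)$, with $C_0$
and $C_1$ independent of $\bx$.
\end{cor}

Theorem~\ref{thm:main} does not prescribe $C_0$ and $C_1$. The values
found in the proof in~\cite{ASPB} are of order $1$ and $1/\sqrt{k}$
away from the threshold. Our first complement shows that this scaling
is not lost.

\begin{prop}\label{prop:constants}
Assume \eqref{eq:nu} and $k\ge1$. Put
$\kappa=\wmax(\bB_1,\bB_2)/\omega$ and
\begin{equation}\label{eq:rho}
\rho=\frac{4\mu k}{2(1+\nu)+(\mu-\nu)k}.
\end{equation}
Then $\rho<1$, and \eqref{eq:error} holds with
\[
C_0=\frac{1}{\gamma\omega}\Big(2+\frac{8\kappa}{1-\rho}\Big),\qquad
C_1=\frac{2\kappa}{\gamma(1-\rho)\sqrt{k}} .
\]
\end{prop}

The second complement keeps a term that the main proof discards.

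\begin{prop}\label{prop:sharp}
Let $\nu=\coh_2$, $k_-=\min\{k_1,k_2\}$, and $k_+=\max\{k_1,k_2\}$.
Theorem~\ref{thm:main} remains true if \eqref{eq:threshold} is
replaced by
\begin{equation}\label{eq:kdb}
2\nu k_-+(\mu+\nu)k_++\frac{2(\mu^2-\nu^2)}{1+\nu}\,k_-k_+<1+\nu .
\end{equation}
For $\coh_2=0$, this condition holds whenever $\mu k<\sqrt2-1/2$.
\end{prop}

All proofs are given in the Appendix.

The ingredients of our argument come from earlier work. The
prerequisites \eqref{eq:tube} and \eqref{eq:cone} below are the tube
and cone constraints of~\cite{CRT}, and combining them with an
$\ell_1$-norm estimate is the usual robust null space
argument~\cite[Ch.~4]{FR}. Bounding the entries of a null vector block
by block goes back to~\cite{EB,GN}, which treat unions of orthonormal
bases; the case $\nu=0$ of our function $\phi$ occurs in~\cite{GN}.
Closest to our proof is~\cite[App.~D]{KDB09}, which contains
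inequality~\eqref{eq:key} for $\varepsilon=0$ and unit-norm columns,
and derives from it a noiseless threshold by a two-variable
optimization. Our contribution is to observe that this inequality
tolerates noise and unnormalized columns, and that concavity then
gives all of Theorem~\ref{thm:main}.

Condition \eqref{eq:kdb} is that of~\cite[Th.~3]{KDB12} for exactly
sparse signals and $\varepsilon=0$. Stability with unspecified
constants can be deduced from such a result by compactness, whereas
our direct proof gives explicit constants. For two orthonormal bases,
\cite[Sec.~3.3]{SB} asks whether the gap between the stable threshold
$2/(3\mu)$ and the noiseless threshold $(\sqrt2-1/2)/\mu$ of~\cite{EB}
is inherent. Proposition~\ref{prop:sharp} shows that it is not.

\section{Numerical Example}

We evaluate the three conditions for $\coh_m=0.01$. Each entry below
is the largest $k$ for which the condition holds for every split
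$k=k_1+k_2$.
\begin{center}
\begin{tabular}{c|ccc}
$\coh_2$ & \eqref{eq:threshold} & \eqref{eq:nu} & \eqref{eq:kdb}\\\hline
$0$     & 66 & 66 & 91\\
$0.005$ & 55 & 57 & 64\\
$0.01$  & 50 & 50 & 50
\end{tabular}
\end{center}

\appendices
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\ell=1,2$, let $\bu_\ell=\bPsi_\ell\bx_\ell$,
$\cS_\ell=\supp_{k_\ell}(\bu_\ell)$, and
\[
\bz_\ell=\bPsi_\ell(\bx_\ell^*-\bx_\ell),\qquad
s_\ell=\|(\bz_\ell)_{\cS_\ell}\|_1 .
\]
Put $\bz=[\bz_1^T\ \bz_2^T]^T$ and
$\tau=\sigma_{k_1}(\bu_1)+\sigma_{k_2}(\bu_2)$. Since
$\gamma\|\bx^*-\bx\|_2\le\|\bz\|_2\le\|\bz\|_1$, it suffices to bound
$\|\bz\|_1$.

\subsubsection{Prerequisites}
We have $\bB_\ell\bz_\ell=\bA_\ell(\bx_\ell^*-\bx_\ell)$, and both
$\bx$ and $\bx^*$ are feasible. Hence
\begin{equation}\label{eq:tube}
\bv=\bB_1\bz_1+\bB_2\bz_2\quad\text{satisfies}\quad
\|\bv\|_2\le2\varepsilon .
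\end{equation}
The triangle inequality, applied on $\cS_\ell$ and on its complement,
gives
\[
\|\bu_\ell+\bz_\ell\|_1\ge
\|\bu_\ell\|_1+\|\bz_\ell\|_1-2s_\ell-2\sigma_{k_\ell}(\bu_\ell).
\]
By optimality of $\bx^*$, the left-hand sides sum to at most
$\|\bu_1\|_1+\|\bu_2\|_1$. Therefore
\begin{equation}\label{eq:cone}
\|\bz\|_1\le2(s_1+s_2)+2\tau .
\end{equation}

\subsubsection{Bounding $s_1$ and $s_2$}
Fix $\nu\in[\coh_2,\mu]$ and a column $\bb=[\bB_1]_i$. By
Definition~\ref{def:coh}, the inner product of $\bb$ with another
column of $\bB_1$ has modulus at most $\nu\|\bb\|_2^2$, and that with a
column of $\bB_2$ has modulus at most $\mu\|\bb\|_2^2$. Expanding
$\bb^H\bv$ and isolating the term $\|\bb\|_2^2[\bz_1]_i$, we get
\begin{equation}\label{eq:row}
|[\bz_1]_i|\le\frac{|\bb^H\bv|}{\|\bb\|_2^2}
+\nu\big(\|\bz_1\|_1-|[\bz_1]_i|\big)+\mu\|\bz_2\|_1 .
\end{equation}
By \eqref{eq:tube}, the fraction is at most $2\varepsilon/\omega$. The
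same argument applies with the indices $1$ and $2$ exchanged. Thus,
with $R=2\varepsilon/\omega+\mu\|\bz\|_1$,
\begin{equation}\label{eq:key}
(1+\nu)\|\bz_\ell\|_\infty+(\mu-\nu)\|\bz_\ell\|_1\le R,
\qquad \ell=1,2 .
\end{equation}
Multiply by $k_\ell$ and use $s_\ell\le k_\ell\|\bz_\ell\|_\infty$ and
$s_\ell\le\|\bz_\ell\|_1$. This gives
\[
s_\ell\le\phi(k_\ell)R,\quad\text{where}\quad
\phi(t)=\frac{t}{1+\nu+(\mu-\nu)t}.
\]

\subsubsection{Recovery guarantee}
The function $\phi$ is concave on $[0,\infty)$, so
$s_1+s_2\le2\phi(k/2)R$. Inserting this into \eqref{eq:cone} yields
\begin{equation}\label{eq:final}
\big(1-4\mu\phi(k/2)\big)\|\bz\|_1\le
\frac{8\phi(k/2)}{\omega}\,\varepsilon+2\tau .
\end{equation}
This proves \eqref{eq:error} if $4\mu\phi(k/2)<1$, that is, if
$k(\nu+3\mu)<2(1+\nu)$. When $k$ is below the second threshold in
\eqref{eq:threshold}, this inequality holds for $\nu=\mu$. When $k$ is
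below the first, it holds for $\nu=\coh_2$, because
$\sqrt{\coh_2^2+\coh_m^2}\ge\max\{\coh_2,\coh_m\}=\mu$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:single}}

Repeat the proof above with $\nu=\mu=\coh(\bA\bPsi^\dagger)$, $k_1=k$,
and $k_2=s_2=0$, omitting all terms that involve the second signal.
The factor on the left of \eqref{eq:final} is then $1-2\mu k/(1+\mu)$,
which is positive by assumption.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:constants}}

We keep the notation of Appendix~\ref{app:main}. The number $\rho$ in
\eqref{eq:rho} equals $4\mu\phi(k/2)$, so $\rho<1$. Moreover,
\eqref{eq:nu} and $k\ge1$ give $3\mu k<2+\nu(2-k)\le2+\mu k$, so
$\mu k<1$.

We first estimate the noise term more carefully. Let $\bg_i$,
$i\in\cS_\ell$, be the columns $[\bB_\ell]_i$ scaled to unit norm.
Their Gram matrix has absolute row sums at most $1+\mu k<2$, and hence
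spectral norm at most $2$. By the Cauchy--Schwarz inequality and
\eqref{eq:tube},
\[
\sum_{i\in\cS_\ell}|\bg_i^H\bv|\le\sqrt{2k_\ell}\,\|\bv\|_2
\le2\varepsilon\sqrt{2k_\ell}.
\]
The fraction in \eqref{eq:row} is at most $|\bg_i^H\bv|/\omega$. Sum
\eqref{eq:row}, or its counterpart for $\ell=2$, over $i\in\cS_\ell$,
and use $s_\ell\le\|\bz_\ell\|_1$ to get
\[
\big(1+\nu+(\mu-\nu)|\cS_\ell|\big)s_\ell\le
\mu|\cS_\ell|\,\|\bz\|_1+2\varepsilon\sqrt{2k_\ell}/\omega .
\]
The factor on the left is at least $1$ and $\phi$ is increasing, so
$s_\ell\le\mu\phi(k_\ell)\|\bz\|_1+2\varepsilon\sqrt{2k_\ell}/\omega$.
Now concavity and \eqref{eq:cone} give
\begin{equation}\label{eq:l1}
(1-\rho)\|\bz\|_1\le8\sqrt{k}\,\varepsilon/\omega+2\tau .
\end{equation}

We pass to the $\ell_2$-norm as in~\cite{DET}. The Gram matrix of
$[\bB_1\ \bB_2]$ has diagonal entries at least $\omega^2$ and
off-diagonal entries of modulus at most $\mu\kappa^2\omega^2$. Hence
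\[
4\varepsilon^2\ge\|\bv\|_2^2\ge
\omega^2\|\bz\|_2^2-\mu\kappa^2\omega^2\|\bz\|_1^2 .
\]
Since $\mu<1/k$, it follows that
$\|\bz\|_2\le2\varepsilon/\omega+\kappa\|\bz\|_1/\sqrt{k}$. Inserting
\eqref{eq:l1} and dividing by $\gamma$ gives the stated constants.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:sharp}}

Inequalities \eqref{eq:cone} and \eqref{eq:key} hold for all
$k_1,k_2$. Put $r_\ell=\|\bz_\ell\|_1-s_\ell$. Multiplying
\eqref{eq:key} by $k_\ell$ and this time keeping $r_\ell$, we obtain
\[
s_\ell+(\mu-\nu)\phi(k_\ell)\,r_\ell\le\phi(k_\ell)R .
\]
Let $s=s_1+s_2$, $r=r_1+r_2$, $w=\phi(k_1)+\phi(k_2)$, and
$\theta=(\mu-\nu)\phi(k_-)\in[0,1)$. As $\phi$ is increasing, summing
over $\ell$ gives $s+\theta r\le wR$. Inequality \eqref{eq:cone} says
that $r-s\le2\tau$. Therefore
\[
(1+\theta)\|\bz\|_1=2(s+\theta r)+(1-\theta)(r-s)\le2wR+2\tau,
\]
or equivalently
\[
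(1+\theta-2\mu w)\|\bz\|_1\le4w\varepsilon/\omega+2\tau .
\]
This proves \eqref{eq:error} if $1+\theta-2\mu w>0$. Multiplying
$1+\theta-2\mu w$ by the positive denominators of $\phi(k_-)$ and
$\phi(k_+)$ gives
\[
(1+\nu)^2-(1+\nu)\big(2\nu k_-+(\mu+\nu)k_+\big)
-2(\mu^2-\nu^2)k_-k_+,
\]
which is positive exactly when \eqref{eq:kdb} holds. Finally, for
$\nu=0$ the left-hand side of \eqref{eq:kdb} is
\[
2\mu k_+\big(\mu k_-+\tfrac12\big)\le\tfrac12\big(\mu k+\tfrac12\big)^2,
\]
and this is less than $1$ if $\mu k<\sqrt2-1/2$.
\hfill$\blacksquare$

\end{document}
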